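# Cut-off selection for censored and noisy data: a proof by Hoeffding's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte, Samson and Stirnemann established an oracle inequality for a data-driven deconvolution estimator of a survival function. We give a short proof of it, with smaller leading constants. The setting is theirs: nonnegative lifetimes with finite mean, and independent noise whose characteristic function is known and does not vanish. We also ask that the noise be integrable, since otherwise the risk is infinite. The only concentration tool is Hoeffding's inequality, applied at a fixed frequency. The same method gives their second oracle inequality, for a square-integrable density, when the noisy lifetime is bounded and the censoring time reaches that bound with positive probability. This needs no external result on the Kaplan-Meier estimator.

**Keywords.** Censored data; Measurement error; Deconvolution; Model selection; Oracle inequality; Kaplan-Meier weights.

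## 1. Introduction

A duration recorded in a clinical study can be both censored and inaccurate. The length of a pregnancy is an example: its starting date is only estimated, and a planned delivery may hide its natural end. Let $X$ be the duration, $C$ the censoring time and $\varepsilon$ the error, the three being independent. Comte, Samson and Stirnemann, cited below as [CSS], consider two models built on $n$ independent copies of $(X,C,\varepsilon)$. In the first, the error is added after censoring, and the data are
$$Y_j=(X_j\wedge C_j)+\varepsilon_j,\qquad \delta_j=\mathbf 1_{X_j\le C_j}. \tag{1}$$
In the second, it is added before censoring. With $Z_j=X_j+\varepsilon_j$, the data are
$$W_j=Z_j\wedge C_j,\qquad \Delta_j=\mathbf 1_{Z_j\le C_j}. \tag{2}$$

The main result for Model (1) is Theorem 1 of [CSS]. It bounds the integrated risk of an estimator of the survival function of $X\wedge C$, with a cut-off chosen by penalization. The estimator comes from Dattner et al. [2011], who study it pointwise. Theorem 2 of [CSS] is a companion bound for the density of $X$ in Model (2). Both proofs follow the scheme of Comte et al. [2006]: the estimator is written as a contrast minimizer, the supremum of an empirical process over a unit ball is controlled by Talagrand's inequality, and the resulting bounds are summed over the models. The second proof also uses the Kaplan-Meier deviation inequality of Bitouzé et al. [1999].

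We use none of these steps. Our proof of Theorem 1 rests on two remarks.

* Since a characteristic function is bounded by one, the squared bias at cut-off $m$ is at most $1/(\pi^2m)$. The selection criterion already contains a multiple of this quantity.
* The penalty is the integral over frequencies of a weight times a constant threshold. The excess of the stochastic error over this threshold can therefore be bounded under the integral sign, by one random variable that serves for all cut-offs.

The closest argument we know is that of Duval and Kappus [2018]. They also use Hoeffding's inequality for the empirical characteristic function to prove an oracle bound in deconvolution, and that idea should be credited to them. Their estimator is thresholded, and their cut-off is a level crossing of the empirical characteristic function. Here the estimators and the penalized rules of [CSS] are kept unchanged. The comparison of the criterion at two cut-offs is the usual starting point in model selection [Massart, 2007].

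For Model (2) we prove an elementary bound on the Kaplan-Meier weights. It combines the redistribution of mass to the right [Efron, 1967; see also Satten and Datta, 2001] with the positive-part identity behind Scheffé's lemma. Goldberg [2019] gives related concentration inequalities. They are derived from Bitouzé et al. [1999] and require a positive probability of being at risk at the endpoint, which we do not assume.

Sections 2 and 3 state the results for Models (1) and (2), and Section 4 contains the proofs. The proof of Theorem 1 is complete at the end of Section 4.1.

**Notations.** For a random variable $U$, we write $S_U(t)=\mathbb P(U\ge t)$ and $f_U^*(u)=\mathbb E e^{iuU}$. The Fourier transform is $g^*(u)=\int e^{iux}g(x)dx$, extended to $\mathbb L^2(\mathbb R)$, and $\|g\|$ is the norm of $\mathbb L^2(\mathbb R)$. On the frequency side we set
$$I_m=[-\pi m,\pi m],\qquad \|h\|_A^2=\frac1{2\pi}\int_A|h(u)|^2du .$$
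Throughout, $f_\varepsilon^*$ is known and has no real zero. Ties in a minimization are broken by any measurable rule.

## 2. Model (1)

### 2.1. Setting

**Assumption (A1).** The variables $X$ and $C$ are nonnegative with finite means, and $\mathbb E|\varepsilon|<\infty$.

Put $T=X\wedge C$. The target is $S=S_T\mathbf 1_{[0,\infty)}$, the denominator of the hazard rate estimator of [CSS]. It is integrable and bounded, and by Fubini's theorem
$$S^*(u)=\mathbb E\int_0^Te^{iux}dx=\frac{f_T^*(u)-1}{iu}.$$

### 2.2. Construction of the estimator

Let
$$\hat f_Y^*(u)=\frac1n\sum_{j=1}^ne^{iuY_j},\qquad \hat S^*(u)=\frac1{iu}\left(\frac{\hat f_Y^*(u)}{f_\varepsilon^*(u)}-1\right).$$
The function $\hat S^*$ is locally bounded, because $|e^{iuy}-f_\varepsilon^*(u)|\le|u|(|y|+\mathbb E|\varepsilon|)$. The estimator $\hat S_m$ is the real function with Fourier transform
$$(\hat S_m)^*(u)=\hat S^*(u)\mathbf 1_{I_m}(u)-\frac1{iu}\mathbf 1_{I_m^c}(u). \tag{3}$$
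This is formula (8) of [CSS], taken on the whole line as in their proof. For $x>0$ it agrees with their formula (7),
$$\hat S_m(x)=\frac12+\frac1\pi\int_0^{\pi m}\operatorname{Re}\frac{e^{-iux}\hat f_Y^*(u)}{iuf_\varepsilon^*(u)}\,du .$$

### 2.3. Cut-off selection

Define
$$J_2(m)=\frac1\pi\int_1^{\pi m}\frac{du}{u^2|f_\varepsilon^*(u)|^2},\qquad \mathrm{pen}_2(m)=\kappa_2\log(n)\frac{J_2(m)}n .$$
Given an integer $m_{n,2}\ge1$ with $J_2(m_{n,2})\le n$, select
$$\hat m_2=\arg\min_{1\le m\le m_{n,2}}\left(-\|\hat S_m\|^2+\frac3{2\pi^2m}+\mathrm{pen}_2(m)\right). \tag{4}$$

**Theorem 1.** *Assume (A1) and let $\kappa_2\ge10$. Then*
$$\mathbb E\|\hat S_{\hat m_2}-S\|^2\le\min_{1\le m\le m_{n,2}}\left(\frac2\pi\int_{|u|\ge\pi m}|S^*(u)|^2du+\frac1{\pi^2m}+2\,\mathrm{pen}_2(m)\right)+\frac cn,$$
*where $c=80+5\,\mathbb E|Y_1|/\rho^2$ and $\rho=\min_{|u|\le1}|f_\varepsilon^*(u)|$.*

In [CSS] the three terms in parentheses have coefficients $3/\pi$, $2/\pi^2$ and $4$, and the proof is given for $\kappa_2\ge12$. Their statement mentions only the dependence of $c$ on $f_\varepsilon^*$, but the constant produced by their proof also involves $\mathbb E Y_1^2$. The remark at the end of Section 4.1 shows that $c$ must depend on the law of $T$, and that the risk is infinite when $\mathbb E|\varepsilon|=\infty$.

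## 3. Model (2)

### 3.1. Setting and construction of the estimator

**Assumption (A2).** The variable $X$ has a density $f_X\in\mathbb L^2(\mathbb R)$. There is a number $\tau$ such that $Z\le\tau$ almost surely and $a:=S_C(\tau)>0$.

The corresponding assumption in [CSS] requires $Z\in[0,\tau]$ and also $b:=S_Z(\tau)>0$. Together these force an atom of $Z$ at $\tau$, which is impossible when $X$ has a density. We therefore drop the condition on $S_Z(\tau)$, and let $b$ be an arbitrary number in $(0,1]$ in the penalty below.

Let $(W_{(i)},\Delta_{(i)})$ be the observations in increasing order of the $W_j$. The modified Kaplan-Meier estimator of Lo et al. [1989] is
$$\hat S_C(y)=\prod_{W_{(i)}\le y}\left(\frac{n-i+1}{n-i+2}\right)^{1-\Delta_{(i)}}.$$
Consider the estimated and the ideal weights
$$w_j=\frac{\Delta_j}{\hat S_C(W_j)},\qquad v_j=\frac{\Delta_j}{S_C(W_j)}.$$
The density estimator is
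$$\tilde f_{X,m}(x)=\frac1{2\pi}\int_{I_m}e^{-iux}\frac{\tilde f_Z^*(u)}{f_\varepsilon^*(u)}du,\qquad \tilde f_Z^*(u)=\frac1n\sum_{j=1}^nw_je^{iuW_j}.$$
We denote by $f_m$ the function with Fourier transform $f_X^*\mathbf 1_{I_m}$.

### 3.2. Cut-off selection

Let $J(m)=\|1/f_\varepsilon^*\|_{I_m}^2$, so that $J(m)\ge m\ge1$. The penalty of [CSS] is
$$\mathrm{pen}_3(m)=\frac{J(m)}n\left(\kappa_{3,1}\,\mathbb E(v_1^2)\log(J^3(m))+\kappa_{3,2}\frac{4\log n}{a^4b^2}\right).$$
As in their theorem, it involves population quantities. Given an integer $m_{n,3}\ge1$, select
$$\tilde m=\arg\min_{1\le m\le m_{n,3}}\left(-\|\tilde f_{X,m}\|^2+\mathrm{pen}_3(m)\right).$$

**Theorem 2.** *Assume (A2). Let $n\ge2$, $b\in(0,1]$, $\kappa_{3,1}\ge0$ and $\kappa_{3,2}\ge1600$, and suppose that $\mathrm{pen}_3(m_{n,3})\le K$. Then*
$$\mathbb E\|\tilde f_{X,\tilde m}-f_X\|^2\le\min_{1\le m\le m_{n,3}}\left(5\|f_X-f_m\|^2+3\,\mathrm{pen}_3(m)\right)+\frac Kn .$$

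The numerical constants have not been optimized. The choice $\kappa_{3,1}=0$ is allowed, so the first part of the penalty is not needed.

## 4. Proofs

We use the inequality of Hoeffding [1963]: if $\xi_1,\dots,\xi_n$ are independent and $\xi_j$ takes values in an interval of length $d_j$, then
$$\mathbb P\Big(\sum_j(\xi_j-\mathbb E\xi_j)>t\Big)\le\exp\Big(-2t^2\Big/\sum_jd_j^2\Big),\qquad t>0.$$
Applied to real and imaginary parts, it gives for independent complex variables with $|\xi_j|\le1$
$$\mathbb P\Big(\Big|\frac1n\sum_j(\xi_j-\mathbb E\xi_j)\Big|^2>t\Big)\le4e^{-nt/4}. \tag{5}$$

Both theorems start from the same deterministic comparison. Let $\hat\theta$ be an estimate of a Fourier transform $\theta$, and write
$$B_m=\|\theta\|_{I_m^c}^2,\qquad V_m=\|\hat\theta-\theta\|_{I_m}^2 .$$
Suppose that $k$ minimizes $-\|\hat\theta\|_{I_m}^2+q(m)$ over a set of cut-offs, for some function $q$. Then, for every $m$ in that set,
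$$q(k)+\|\hat\theta\|_{I_m\setminus I_k}^2\le q(m)+\|\hat\theta\|_{I_k\setminus I_m}^2\le q(m)+2B_m+2V_k. \tag{6}$$
The first inequality is the definition of $k$, after cancelling the integral over $I_k\cap I_m$. The second follows from $|\hat\theta|^2\le2|\theta|^2+2|\hat\theta-\theta|^2$.

### 4.1. Proof of Theorem 1

Take $\theta=S^*$, $\hat\theta=\hat S^*$ and $k=\hat m_2$, and fix $m\le m_{n,2}$.

By (3) and Parseval's formula, $\|\hat S_m\|^2=\|\hat\theta\|_{I_m}^2+1/(\pi^2m)$. So (4) is a rule of the above type, with
$$q(m)=\frac1{2\pi^2m}+\mathrm{pen}_2(m).$$
Outside $I_k$, the Fourier transform of $\hat S_k-S$ equals $-f_T^*(u)/(iu)$, which has modulus at most $1/|u|$. Together with (6), this gives
$$\begin{aligned}\|\hat S_k-S\|^2&\le V_k+\frac1{\pi^2k}=V_k+2q(k)-2\,\mathrm{pen}_2(k)\\&\le4B_m+2q(m)+\big(5V_k-2\,\mathrm{pen}_2(k)\big).\end{aligned}\tag{7}$$
The quantity $4B_m+2q(m)$ is the one minimized in the theorem. It remains to show that the last bracket has expectation at most $c/n$.

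Let $\zeta=\hat f_Y^*-f_Y^*$, so that $\hat\theta-\theta=\zeta/(iuf_\varepsilon^*)$, and let $\lambda=4\log(n)/n$. For $|u|\ge1$ we use $|\zeta|^2\le\lambda+(|\zeta|^2-\lambda)_+$, and obtain
$$V_k\le\lambda J_2(k)+R_0+R_1,$$
where
$$R_0=\frac1{2\pi}\int_{-1}^1\frac{|\zeta(u)|^2}{u^2|f_\varepsilon^*(u)|^2}du,\qquad R_1=\frac1{2\pi}\int_{1\le|u|\le\pi m_{n,2}}\frac{(|\zeta(u)|^2-\lambda)_+}{u^2|f_\varepsilon^*(u)|^2}du .$$
Since $\kappa_2\ge10$, we have $5\lambda J_2(k)\le2\,\mathrm{pen}_2(k)$. The bracket in (7) is therefore at most $5(R_0+R_1)$, which does not involve $k$.

By (5), for each fixed $u$,
$$\mathbb E(|\zeta(u)|^2-\lambda)_+\le\int_\lambda^\infty4e^{-nt/4}dt=\frac{16}{n^2}.$$
Hence $\mathbb ER_1\le16J_2(m_{n,2})/n^2\le16/n$.

Finally, let $Y'$ be an independent copy of $Y_1$. Then
$$n\,\mathbb E|\zeta(u)|^2=1-|f_Y^*(u)|^2=\mathbb E\big[1-\cos(u(Y_1-Y'))\big].$$
As $\int_{\mathbb R}(1-\cos uy)u^{-2}du=\pi|y|$, we get
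$$\mathbb ER_0\le\frac{\mathbb E|Y_1-Y'|}{2n\rho^2}\le\frac{\mathbb E|Y_1|}{n\rho^2}.$$
Thus $5\,\mathbb E(R_0+R_1)\le c/n$. Taking expectations in (7) and minimizing over $m$ proves the theorem. □

**Remark.** For every cut-off, the loss is at least $R_0$. The last computation, with $|f_\varepsilon^*|\le1$ and $\int_{|u|>1}u^{-2}du=2$, gives
$$n\,\mathbb ER_0\ge\tfrac12\mathbb E|Y_1-Y'|-\tfrac1\pi .$$
So the risk is infinite if $\mathbb E|\varepsilon|=\infty$. Now fix $n$ and the noise, take $T$ nondegenerate, and multiply $X$ and $C$ by a factor tending to infinity. The lower bound tends to infinity, whereas the term $m=1$ of the minimum stays bounded because $|S^*(u)|\le2/|u|$. Hence $c$ cannot depend on the noise alone.

### 4.2. Proof of Theorem 2

The effect of estimating $S_C$ is controlled by the following lemma, proved in Section 4.3.

**Lemma 1.** *Assume (A2), and let $n\ge2$ and $\ell=2\log n$. Then $\sum_jw_j\le n$ almost surely, and with probability at least $1-2/n^2$,*
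$$\sum_{j=1}^n|w_j-v_j|\le33a^{-2}\sqrt{n\ell}.$$

Let $\zeta=\tilde f_Z^*-f_Z^*$. The first assertion of the lemma gives $|\zeta|\le2$. For fixed $u$, the variables $v_je^{iuW_j}$ are independent, with mean $f_Z^*(u)$ and modulus at most $1/a$. By (5), their average is within $2a^{-1}\sqrt{\ell/n}$ of $f_Z^*(u)$, except with probability $4/n^2$. With the lemma, we find $|\zeta(u)|\le35a^{-2}\sqrt{\ell/n}$, except with probability $6/n^2$. Therefore
$$\mathbb E(|\zeta(u)|^2-\lambda)_+\le\frac{24}{n^2},\qquad\text{where }\lambda=\frac{2450\log n}{a^4n}.$$

Take $\theta=f_X^*$, $\hat\theta=\tilde f_Z^*/f_\varepsilon^*$, $q=\mathrm{pen}_3$ and $k=\tilde m$. Then $\hat\theta-\theta=\zeta/f_\varepsilon^*$. Since $q(j)\ge6400\,a^{-4}J(j)\log(n)/n$, we have for all $j\le m_{n,3}$
$$V_j\le\lambda J(j)+R\le\tfrac25q(j)+R,\qquad R=\frac1{2\pi}\int_{I_{m_{n,3}}}\frac{(|\zeta(u)|^2-\lambda)_+}{|f_\varepsilon^*(u)|^2}du. \tag{8}$$
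Fix $m\le m_{n,3}$. We have
$$B_k\le B_m+\|\theta\|^2_{I_m\setminus I_k}\le B_m+2V_m+2\|\hat\theta\|_{I_m\setminus I_k}^2 .$$
Bounding the last term by (6) and then using (8), we obtain
$$\begin{aligned}\|\tilde f_{X,k}-f_X\|^2=B_k+V_k&\le5B_m+2q(m)+2V_m+5V_k-2q(k)\\&\le5B_m+3q(m)+7R .\end{aligned}$$
Here $B_m=\|f_X-f_m\|^2$. Moreover $J(m_{n,3})/n\le K/(6400\log2)$, so that
$$7\,\mathbb ER\le\frac{168J(m_{n,3})}{n^2}\le\frac Kn .$$
Taking expectations and minimizing over $m$ proves the theorem. □

### 4.3. Proof of Lemma 1

The idea is that the total weight is at most $n$, so it suffices to bound each weight from below.

Since $Z$ has a density, almost surely the $Z_j$ are distinct and differ from all the $C_i$. Condition on the $Z_j$ and relabel the observations so that $Z_1>\dots>Z_n$. The $C_j$ remain independent, with their original law. Put
$$p_k=S_C(Z_k)\ge a,\qquad N_k=\#\{j:W_j\ge Z_k\}=\#\{j\le k:C_j\ge Z_k\}.$$
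Then $N_k$ is binomial with parameters $(k,p_k)$. The variables $v_k=\Delta_k/p_k$ are independent, have mean $1$, and lie in $[0,1/a]$.

*Total weight.* The product of $(n-i+1)/(n-i+2)$ over all observations below $Z_r$, censored or not, telescopes to $(N_r+1)/(n+1)$. Dividing out the factors of the uncensored observations gives
$$\hat S_C(Z_r)=\frac{N_r+1}{n+1}\prod_{k>r,\ \Delta_k=1}\left(1+\frac1{N_k}\right). \tag{9}$$
For $0\le r\le n$, let
$$U_r=(n+1)\prod_{k>r}\left(1-\frac{\Delta_k}{N_k+1}\right).$$
By (9), $w_r=\Delta_rU_r/(N_r+1)=U_r-U_{r-1}$. The $N_k$ with $\Delta_k=1$ are distinct elements of $\{1,\dots,n\}$, so $U_0\ge(n+1)\prod_{i=1}^n i/(i+1)=1$. Hence $\sum_rw_r=U_n-U_0\le n$.

*Lower bound on the weights.* Put $\eta_k=a^{-1}\sqrt{\ell/k}$ and $c_k=(1+2\eta_k)/k$. Consider the inequalities
$$\begin{aligned}&\left|\frac{N_k}{kp_k}-1\right|\le\eta_k&&\text{for all }k,\\&\sum_{k>r}c_k(v_k-1)\le2\eta_r&&\text{for all }r\text{ with }\eta_r\le\tfrac12,\\&\sum_k(1-v_k)\le a^{-1}\sqrt{n\ell}.\end{aligned}\tag{10}$$
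These are at most $3n+1$ one-sided inequalities, and by Hoeffding's inequality each fails with probability at most $e^{-2\ell}=n^{-4}$. For the second line we use $c_k\le2/k$, which gives $\sum_{k>r}(c_k/a)^2\le4/(a^2r)$. So (10) holds with probability at least $1-2/n^2$, and we assume it from now on.

Let $\eta_r\le1/2$. For $k>r$ with $\Delta_k=1$, the first line of (10) gives $1/N_k\le c_kv_k$. By the second line, the logarithm of the product in (9) is at most
$$\sum_{k>r}c_kv_k\le\sum_{k>r}c_k+2\eta_r\le\log(n/r)+6\eta_r,$$
where we used $\sum_{k>r}k^{-3/2}\le2/\sqrt r$. Also $N_r+1\le rp_r(1+2\eta_r)$, because $1/(rp_r)\le\eta_r$. Thus (9) yields $\hat S_C(Z_r)\le p_re^{8\eta_r}$. It follows that $w_r\ge v_r(1-8\eta_r)$, and so
$$(v_r-w_r)_+\le8\eta_r/a .$$
This last bound also holds when $\eta_r>1/2$, since $v_r\le1/a$ and $w_r\ge0$.

*Conclusion.* Using $\sum_rw_r\le n$, the third line of (10) and $\sum_{r\le n}r^{-1/2}\le2\sqrt n$, we get
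$$\sum_r|w_r-v_r|=\sum_r(w_r-v_r)+2\sum_r(v_r-w_r)_+\le a^{-1}\sqrt{n\ell}+32a^{-2}\sqrt{n\ell}\le33a^{-2}\sqrt{n\ell}.$$
The probability bound does not depend on the $Z_j$, so it also holds unconditionally. □

## References

D. Bitouzé, B. Laurent, and P. Massart. A Dvoretzky-Kiefer-Wolfowitz type inequality for the Kaplan-Meier estimator. *Ann. Inst. Henri Poincaré*, 35:735–763, 1999.

F. Comte, Y. Rozenholc, and M.-L. Taupin. Penalized contrast estimator for adaptive density deconvolution. *Canad. J. Statist.*, 34:431–452, 2006.

[CSS] F. Comte, A. Samson, and J. J. Stirnemann. Censored data and measurement error. Preprint. Our numbering refers to this text. For a version devoted to Model (1), see *Hazard estimation for censored data contaminated with additive measurement error: application to length of pregnancy*, hal-01150296.

I. Dattner, A. Goldenshluger, and A. Juditsky. On deconvolution of distribution functions. *Ann. Statist.*, 39:2477–2501, 2011.

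C. Duval and J. Kappus. An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104, 2018.

B. Efron. The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, 4:831–853, 1967.

Y. Goldberg. Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991, 2019.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

S. H. Lo, Y. P. Mack, and J. L. Wang. Density and hazard rate estimation for censored data via strong representation of the Kaplan-Meier estimator. *Probab. Theory Related Fields*, 80:461–473, 1989.

P. Massart. *Concentration Inequalities and Model Selection.* Lecture Notes in Mathematics 1896, Springer, 2007.

G. A. Satten and S. Datta. The Kaplan-Meier estimator as an inverse-probability-of-censoring weighted average. *Amer. Statist.*, 55:207–210, 2001.
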